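# The price of an immune fraction in extreme-value tail estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture cure model, the tail of the susceptible population must be estimated from a sample whose largest observations almost all belong to immune subjects. Beirlant, Bladt and Van Keilegom recently proposed to remove the effect of these subjects by fitting the cure rate and the tail together. We determine how much precision any such removal must cost. Let $\pi$ be the limiting proportion of uncensored observations among the susceptible subjects above a high threshold. Relative to an observer who is told who is immune, the best possible efficiency for the tail index is $\pi^2$ if the cure rate is unknown, and $\max(\pi,1-\pi)^2$ if it is known. Neither value depends on the size of the cure rate or on the number of bias terms fitted. We prove local asymptotic minimax bounds under general censoring, including insufficient follow-up with a growing horizon, and construct explicit estimators that attain them.

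## 1. Introduction

When part of a population never experiences the event of interest, two features of the survival curve are read from its far right end: the cure rate, and the tail of the susceptible lifetimes. The first has been studied extensively since the plateau estimator of Maller and Zhou [15]. The second is obscured by the immune subjects, who eventually make up nearly the whole risk set, however rare they are at the start.

Without immune subjects, tail estimation under censoring is well developed. For an extreme value index $\gamma>0$, the censored Hill estimator has asymptotic variance $\gamma^2/\pi$, where $\pi$ is the limiting uncensored proportion in the tail [7]. See [3] for bias reduction and [5, 17] for recent estimators based on product-limit and Nelson–Aalen integrals. Maller and Resnick [14] describe the largest censored and uncensored lifetimes. In cure models, extreme value extrapolation was introduced in [9, 8], and a three-point estimator of the index appears in [9, 10]. Beirlant, Bladt and Van Keilegom [4] estimate the cure rate and the tail parameter jointly, from probability plots and from peaks over a threshold, and they point out that this frees tail estimation from the effect of the immune population. The limit theorems in [9, 10, 4] keep the end of follow-up fixed, and are centred at values that depend on it. To our knowledge, no efficiency bound or efficient estimator is available for the tail index in a cure model.

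The proposal in [4] raises a question. Can the immune subjects be removed statistically as well as they could be removed by hand, if we knew who they were? If not, is the loss due to the unknown cure rate or to the unknown identities? We answer both questions exactly. Let $k$ be the expected number of susceptible subjects at risk at the threshold. For Pareto-type lifetimes and censoring times, the smallest attainable asymptotic variances of $\sqrt k(\hat\gamma-\gamma)$ are

$$
\underbrace{\frac{\gamma^2}{\pi}}_{\text{immunes identified}},\qquad
\underbrace{\frac{\gamma^2}{\pi\max(\pi,1-\pi)^2}}_{\text{cure rate known}},\qquad
\underbrace{\frac{\gamma^2}{\pi^3}}_{\text{cure rate unknown}}. \tag{1.1}
$$

Thus a cure rate of one in a thousand is asymptotically as costly as a cure rate of one half. Knowing it is worthless when $\pi\ge 1/2$, and recovers almost all the information when $\pi$ is small. The same ratios hold for bias-reduced estimation of any order, and for exponential excesses in the Gumbel domain. They all follow from one integration by parts.

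Our notion of efficiency is the local one used for complete samples by Falk [11] and Marohn [16]; see also Drees [6]. The basic estimator adapts the Poisson likelihood for exceedances [18]. Fitting second-order terms to reduce bias follows Feuerverger and Hall [12].

Section 2 describes the model and the estimators. Section 3 contains the asymptotic results, and Section 4 evaluates them in specific models. Section 5 concludes. The three theorems are proved in the appendices.

## 2. Tail estimation in the presence of immune subjects

Let $T\in(0,\infty]$ be a lifetime, $p=\Pr(T<\infty)$, and $q=1-p>0$ the cure rate. Write $F=pF_0$ for the subdistribution function of $T$, where $F_0$ is continuous, and put $S=1-F$ and $\bar F_0=1-F_0$. The censoring time $C$ is finite and independent of $T$, with distribution $G$ and $\bar G(t)=\Pr(C\ge t)$. We observe $n$ independent copies of $Z=\min(T,C)$ and $\delta=\mathbf 1\{T\le C\}$. All distributions may depend on $n$. We compare three experiments.

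- **U:** only the pairs $(Z_i,\delta_i)$ are available.
- **K:** the cure rate is also known.
- **L:** the cure rate and the labels $\mathbf 1\{T_i<\infty\}$ are also known.

### 2.1. The tail model

Fix a deterministic threshold $u=u_n$ and an increasing change of time that sends $u$ to $0$ and $\infty$ to $\infty$. The choice $x=\log(t/u)$ suits Pareto-type tails, and $x=(t-u)/a_n$ suits the Gumbel domain. These are the two peaks-over-threshold settings of [4]. Unless stated otherwise, all times and distributions are expressed on the $x$-scale. Put

$$
b=\Pr(0<T<\infty),\qquad k=nb\,\bar G(0).
$$

No model is imposed on $G$, or on $F$ below the threshold. Above it, the density of $F$ is approximated by

$$
f_\theta(x)=\exp\{\theta^\top v(x)\},\qquad v(x)=(1,-x,e^{-\rho_1x},\dots,e^{-\rho_mx})^\top,
$$

where $m\ge0$ and $0<\rho_1<\dots<\rho_m$ are given. Coordinates are numbered from $0$, so that the slope $\theta_1$ is the parameter of interest. In the Pareto-type case it equals $1/\gamma$. The case $m=0$ is the usual exponential approximation, and the further terms remove bias.

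### 2.2. The estimators

Let $N(x)=\sum_i\delta_i\mathbf 1\{Z_i\le x\}$ and $Y(x)=\sum_i\mathbf 1\{Z_i\ge x\}$, and let $\hat F=1-\hat S$ be the Kaplan–Meier estimator. Integrals without limits are over $(0,\infty)$, and $0/0=0$. The estimators below are well defined with probability tending to one, and may be given any value otherwise.

#### 2.2.1. Unknown cure rate

The observed events have mean measure $n\bar G\,dF$, and $\mathcal E(x)=Y(x)/\hat S(x-)$ estimates $n\bar G(x)$. Let $\hat\theta$ maximize the concave function

$$
\ell(\theta)=\int\theta^\top v\,dN-\int f_\theta\,\mathcal E\,dx,
$$

and put $\hat\alpha_U=\hat\theta_1$. If $m=0$, $x=\log(t/u)$ and $C$ is constant, this is the maximum likelihood estimator for a truncated Pareto law [1]. The fit also yields $\hat b=\int f_{\hat\theta}\,dx$ and $\hat p=\hat F(0)+\hat b$.

#### 2.2.2. Known cure rate

Now the error $\hat p-p$ is observable and can serve as a control variate. Define

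$$
\hat J=\int vv^\top f_{\hat\theta}\,\mathcal E\,dx,\qquad
\hat c=\int vf_{\hat\theta}\,dx,\qquad
\hat\Gamma=\hat S(0)^2\int_{-\infty}^0\frac{dN}{Y^2},
$$

and

$$
\hat\alpha_K=\hat\alpha_U-\frac{(\hat J^{-1}\hat c)_1}{\hat\Gamma+\hat c^\top\hat J^{-1}\hat c}\,(\hat p-p). \tag{2.1}
$$

#### 2.2.3. Known labels

Let $Y^\circ(x)=\sum_i\mathbf 1\{Z_i\ge x,\ T_i<\infty\}$. The model hazard of a susceptible subject, $\lambda_\vartheta(x)=f_\theta(x)/\int_x^\infty f_\theta$, depends only on $\vartheta=(\theta_1,\dots,\theta_{m+1})$. With $\psi_\vartheta=\nabla_\vartheta\log\lambda_\vartheta$, put

$$
\Psi(\vartheta)=\int\psi_\vartheta\,(dN-\lambda_\vartheta Y^\circ dx),\qquad
J^\circ(\vartheta)=\int\psi_\vartheta\psi_\vartheta^\top\lambda_\vartheta Y^\circ dx .
$$

Let $\hat\alpha_L$ be the slope coordinate of $\hat\vartheta+J^\circ(\hat\vartheta)^{-1}\Psi(\hat\vartheta)$, where $\hat\vartheta$ is taken from $\hat\theta$. For $m=0$ this equals $\int dN/\int Y^\circ dx$, the reciprocal of the censored Hill estimator computed from the susceptible subjects alone.

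## 3. Asymptotic theory

We assume the following as $n\to\infty$.

**(H1)** $k\to\infty$ and $b/q\to0$.

**(H2)** On $(0,\infty)$, $F$ has density $f=f_{\theta_n}(1+k^{-1/2}r_n)$. Here $\alpha_n:=\theta_{n,1}\to\alpha\in(0,\infty)$, $\theta_{n,j}\to0$ for $j\ge2$, $r_n\to r$ pointwise, and $\sup_{n,x}e^{-\alpha x/4}|r_n(x)|<\infty$.

**(H3)** $\bar G(x)/\bar G(0)\to w(x)$ for almost all $x>0$, and $w>0$ on some interval.

**(H4)** $\displaystyle V_n:=\frac{\bar G(0)S(0)^2}{b}\int_{-\infty}^0\frac{dF}{S^2\bar G}\to V\in(0,\infty]$.

Condition (H1) says that immune subjects outnumber susceptible ones at the threshold. In (H4), $V_nb^2/k$ is the asymptotic variance of $\hat F(0)$. No rate of convergence is required in (H3), so there is no second-order condition on the censoring.

Define $\mu(dx)=\alpha e^{-\alpha x}w(x)\,dx$ and $Pg(x)=\int g(x+t)\,\alpha e^{-\alpha t}dt$. The information about a relative perturbation $g$ of the tail density will turn out to be

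$$
Q_U(g)=\int g^2d\mu,\qquad Q_K(g)=\int g^2d\mu+\frac{\{Pg(0)\}^2}{V},\qquad Q_L(g)=\int(g-Pg)^2d\mu .
$$

For $*\in\{U,K,L\}$, put

$$
\sigma_*^2=\max\{h_1^2:\ h\in\mathbb R^{m+2},\ Q_*(h^\top v)\le1\},
$$

and let $B_*$ be the coordinate $h_1$ of a minimizer of $Q_*(r-h^\top v)$. These are well defined, because $Q_U$ and $Q_K$ are positive definite in $h$, while

$$
v-Pv=\Big(0,\ \frac1\alpha,\ \frac{\rho_1e^{-\rho_1x}}{\alpha+\rho_1},\ \dots,\ \frac{\rho_me^{-\rho_mx}}{\alpha+\rho_m}\Big)^\top \tag{3.1}
$$

shows that $Q_L$ ignores $h_0$ and is positive definite in the other coordinates.

**Theorem 1 (Asymptotic normality).** *Under (H1)–(H4), for each $*\in\{U,K,L\}$,*

$$
\sqrt k\,(\hat\alpha_*-\alpha_n)\xrightarrow{d}\mathcal N(B_*,\sigma_*^2).
$$

**Theorem 2 (Efficiency).** *Assume (H1)–(H4) with $r=0$ and $\sup_{n,x}|r_n(x)|<\infty$, and fix $*\in\{U,K,L\}$. There are laws $F_{n,h}$, $h\in\mathbb R^{m+2}$, with $F_{n,0}=F$ and the following properties.*

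1. *With $G$ unchanged, they satisfy (H1)–(H4) with the same $w$ and $V$, with $r=0$, and with slope $\alpha_{n,h}=\alpha_n+h_1/\sqrt k$. In experiments K and L they all have cure rate $q$.*

2. *For all estimators $\tilde\alpha_n$ in experiment $*$ and every continuous nondecreasing loss $\mathcal L:[0,\infty)\to[0,\infty)$,*
$$
\sup_{I}\liminf_{n\to\infty}\max_{h\in I}\ \mathbb E_{n,h}\,\mathcal L\big(\sqrt k\,|\tilde\alpha_n-\alpha_{n,h}|\big)\ \ge\ \mathbb E\,\mathcal L(\sigma_*|W|),
$$
*where $I$ ranges over finite sets and $W$ is standard normal. This holds even if $G$ is known.*

3. *If $\mathcal L$ is bounded, equality holds for $\hat\alpha_*$.*

For a Pareto-type law on the logarithmic scale, the alternatives in Theorem 2 are again of Pareto type, with extreme value index $1/\alpha_{n,h}$.

We now compare the three bounds when the two tails are balanced. Suppose that, on the original scale, $F_0$ and $G$ do not depend on $n$, $F_0$ is strictly increasing on its support $[t_0,\infty)$, and for some $\pi\in(0,1]$

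$$
R=\bar G\circ\bar F_0^{-1}\ \text{ is regularly varying at $0$ with index }1/\pi-1. \tag{3.2}
$$

If $F_0$ and $G$ are of Pareto type with indices $\gamma$ and $\gamma_c$, then (3.2) holds with $\pi=\gamma_c/(\gamma+\gamma_c)$. It also holds, in any domain of attraction, if the ratio of the censoring hazard to the susceptible hazard tends to $1/\pi-1$. Write

$$
\nu=\alpha/\pi,\qquad\beta=\nu-\alpha,\qquad \kappa_U=\alpha,\quad\kappa_K=\max(\alpha,\beta),\quad\kappa_L=\nu .
$$

**Theorem 3 (The price of the immune fraction).** *Assume (H1), (H2), (3.2) and $u\to\infty$. Then (H3) and (H4) hold. For every $m$ and all $\rho_1,\dots,\rho_m$,*

$$
\sigma_L^2=\frac{\alpha^2}{\pi}\prod_{j=1}^m\Big(1+\frac\nu{\rho_j}\Big)^2,\qquad
\frac{\sigma_L^2}{\sigma_K^2}=\max(\pi,1-\pi)^2,\qquad
\frac{\sigma_L^2}{\sigma_U^2}=\pi^2 .
$$

*If moreover $r(x)=De^{-\rho x}$, with $D\ne0$ and $\rho>0$ larger than every $\rho_j$, then $B_L\neq0$ and*

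$$
\frac{B_*}{B_L}=\frac{1+\rho/\kappa_*}{1+\rho/\nu}.
$$

**Remark 4.**

1. Taking $m=0$ and $\gamma=1/\alpha$ gives (1.1). The cure rate does not appear in the efficiencies. It may even tend to zero, provided that $b/q\to0$.

2. The loss arises because a subject censored above the threshold is almost certainly immune, and so says nothing about $F_0$. The events then reveal the shape of the susceptible density, but not the level of the susceptible hazard. A known $p$ supplies the missing level through $b=p-F(0)$. The error of $\hat F(0)$ is small enough for this to help only if $V<\infty$, which is the case exactly when $\pi<1/2$.

3. Experiment K does not require exact knowledge. By the proof of Theorem 1, $p$ in (2.1) may be replaced by any estimate with error $o_P(b/\sqrt k)$. If $\pi<1/2$ and $p$ is fixed, then $nb^2/k=b/\bar G(0)\to\infty$. An external estimate with error $O_P(n^{-1/2})$ is therefore enough.

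4. Standard errors need neither $k$ nor $\pi$. For example, $k(\hat J^{-1})_{11}\to\sigma_U^2$ in probability.

## 4. The loss in specific models

Throughout this section $p\in(0,1)$ is fixed and $k\to\infty$.

### 4.1. Pareto-type lifetimes and censoring

Suppose that the density $f_0$ of $F_0$ satisfies, on the original scale,

$$
\log\{tf_0(t)\}=D_0-\alpha\log t+\sum_{j=1}^mD_jt^{-\rho_j}+(D+o(1))t^{-\rho},\qquad t\to\infty, \tag{4.1}
$$

with $\rho>0$ larger than every $\rho_j$. The Burr and Fréchet laws are examples. If $x=\log(t/u)$ and $\sqrt k\,u^{-\rho}\to\lambda<\infty$, then (H2) holds with $\alpha_n=\alpha$, bounded $r_n$, and $r(x)=\lambda De^{-\rho x}$. We can therefore also compare the estimators when each uses its own best threshold.

**Corollary 5.** *Assume (3.2), (4.1) with $D\ne0$, and $\bar G(t)\sim\mathrm{const}\cdot t^{-\beta}$ with $\beta>0$. Let $u=d\,n^{1/(\nu+2\rho)}$. Then $n^{\rho/(\nu+2\rho)}(\hat\alpha_*-\alpha)$ has a normal limit. If $\mathrm{AMSE}_*$ denotes its second moment minimized over $d>0$, then*

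$$
\frac{\mathrm{AMSE}_*}{\mathrm{AMSE}_L}=\Big(\frac{\nu}{\kappa_*}\Big)^2\Big(\frac{\kappa_*+\rho}{\nu+\rho}\Big)^{2\nu/(\nu+2\rho)} .
$$

*Proof.* We have $k\sim c_0nu^{-\nu}$ for some $c_0>0$. By Theorem 1 the second moment is $\sigma_*^2d^\nu/c_0+B_*^2d^{-2\rho}$, with $B_*$ computed for $r=De^{-\rho x}$. Its minimum is $(\sigma_*^2)^{2\rho/(\nu+2\rho)}(B_*^2)^{\nu/(\nu+2\rho)}$ times a constant that does not depend on $*$. Now apply Theorem 3. ∎

The following table evaluates the formulas, with $\rho=\alpha$ in the last two rows.

| $\pi$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| $\sigma_U^2/\sigma_L^2$ | 1.23 | 1.78 | 4 | 16 | 100 |
| $\sigma_K^2/\sigma_L^2$ | 1.23 | 1.78 | 4 | 1.78 | 1.23 |
| $\mathrm{AMSE}_U/\mathrm{AMSE}_L$ | 1.19 | 1.57 | 2.67 | 4.72 | 5.84 |
| $\mathrm{AMSE}_K/\mathrm{AMSE}_L$ | 1.19 | 1.57 | 2.67 | 1.32 | 1.05 |

### 4.2. Insufficient follow-up

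Keep (4.1), with $m=0$ and $\lambda=0$. On the original scale let $C=\tau_nC_0$, where $\tau_n\to\infty$ and $C_0\in(0,1]$ has a fixed law. Take $u=\tau_n/a$, where $\Pr(C_0>1/a)>0$. Then (H3) holds with $w(x)=\Pr(C_0\ge e^x/a)/\Pr(C_0\ge1/a)$. Since $\int_{-\infty}^0dF/S^2=F(0)/S(0)$, we have

$$
V_n\ge \bar G(0)S(0)F(0)/b\to\infty .
$$

Hence $\sigma_K=\sigma_U$: in this regime, knowing the cure rate gives no first-order information about the tail index. The common efficiency is $\sigma_L^2/\sigma_U^2=\alpha^2\operatorname{Var}(X)$, where $X$ has law proportional to $\mu$. For $C_0=1$ and $l=\alpha\log a$, this is

$$
1-\frac{(l/2)^2}{\sinh^2(l/2)} .
$$

For $C_0=1$, the three-point estimator from [9] on the same window is $2\log(N_1/N_2)/\log a$, where $N_1$ and $N_2$ count the events in $(u,\sqrt{u\tau_n}]$ and $(\sqrt{u\tau_n},\tau_n]$. By the delta method its asymptotic variance is $16\,l^{-2}\cosh^2(l/4)\,\sigma_L^2$. For $\gamma=1/2$ and $a=2$ this equals $9.37\,\sigma_L^2$, whereas $\hat\alpha_U$ attains the bound $6.86\,\sigma_L^2$.

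### 4.3. Weibull and log-normal tails

Let $F_0$ be Weibull or log-normal, and put $H_u=-\log\bar F_0(u)$ and $z_u=\Phi^{-1}(F_0(u))$, so that $z_u^2\sim2H_u$. For a suitable $a_n$, the density of $x=\log(t/u)/a_n$ is proportional to

$$
e^{-x}\exp\{x/H_u-H_u(e^{x/H_u}-1-x/H_u)\}\qquad\text{or}\qquad e^{-x}\exp\{-x^2/(2z_u^2)\},
$$

respectively. Thus (H2) holds with $m=0$, $\alpha_n=1$ and $r=0$ whenever $k=o(H_u^2)$. For $m=0$ the estimators are scale equivariant, so they can be computed on the scale $\log(t/u)$ without knowing $a_n$. They then estimate the hazard of the susceptible log-lifetime at $\log u$.

The slope of a probability plot $(\log t,\,s(\bar F_0(t)))$ from [4] equals this hazard multiplied by $-zs'(z)$ at $z=b/p$. For the Weibull and log-normal plots, the derivative of $\log\{-zs'(z)\}$ with respect to $\log z$ tends to zero as $z\to0$. Substituting $\hat b/\hat p$ for $b/p$ therefore adds a relative error $o_P(k^{-1/2})$. Under (3.2), the three resulting estimators of the plot slope have the variance ratios of Theorem 3.

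## 5. Conclusion

The effect of an immune population on tail estimation can be removed at the usual rate $\sqrt k$, but not with the usual precision. For balanced tails the variance is multiplied by $\pi^{-2}$, however small the cure rate is. If the cure rate is known, the factor is $\max(\pi,1-\pi)^{-2}$, which never exceeds four.

The bounds are local and refer to a deterministic threshold, with given exponents $\rho_j$. Corollary 5 compares our estimators at their optimal thresholds and is not a minimax statement over a second-order class. Data-driven thresholds, and the regime in which $b/q$ does not vanish, remain to be studied.

## Appendix A: Proof of Theorem 1

Let $\Lambda=-\log S$, $dM=dN-Y\,d\Lambda$ and $y=\mathbb EY=nS\bar G$. For $x>0$ let $S^\circ(x)=\int_x^\infty f$ and $dM^\circ=dN-Y^\circ(f/S^\circ)\,dx$. Then $M$ is a martingale, and so is $M^\circ$ once the labels are added to the initial $\sigma$-field. We use Rebolledo's theorem [2, Theorem II.5.1]: a vector of such martingale integrals is asymptotically centred normal if its predictable covariation converges in probability to a constant matrix and the Lindeberg condition holds.

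Put $\Sigma=\int vv^\top d\mu$, $c=Pv(0)$, and

$$
\epsilon_n^2=\int_{-\infty}^0\frac{d\Lambda}{y}=\frac{V_nb^2}{kS(0)^2},\qquad
W_n=\frac1{\epsilon_n}\int_{-\infty}^0\frac{dM}{y},\qquad
\Delta_n=\frac1{\sqrt k}\int v\,dM .
$$

Since $y(0)=kS(0)/b$ and $\int_{-\infty}^0dF/S^2\le1/S(0)$,

$$
y(0)/k\to\infty,\qquad\epsilon_n^2\le1/y(0),\qquad\epsilon_ny(0)=\sqrt{kV_n}\to\infty. \tag{A.1}
$$

Call deterministic functions $g_n$ on $(0,\infty)$ *admissible* if they converge pointwise and $|g_n(x)|\le\mathrm{const}\cdot e^{-\eta x}$ for some $\eta>0$ and all large $n$. Integrating (H2) gives $e^{\theta_{n,0}}/b\to\alpha$. Hence $f/b$ and $f_{\theta_n}/b$ tend to $\alpha e^{-\alpha x}$, and $S^\circ/b$ tends to $e^{-\alpha x}$. These three functions and $r_nf_{\theta_n}/b$ are all $O(e^{-2\alpha x/3})$, uniformly in large $n$.

**Lemma 6.** *Let $g_n\to g$ be admissible. Then:*

(i) *Both $\frac bk\int g_n\frac YS\,dx$ and $\frac bk\int g_n\frac{Y^\circ}{S^\circ}\,dx$ tend to $\int gw\,dx$ in probability.*

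(ii) *$(\Delta_n,W_n)\xrightarrow{d}\mathcal N(0,\Sigma)\otimes\mathcal N(0,1)$, and $\int_{-\infty}^0dN/y^2=\epsilon_n^2(1+o_P(1))$.*

(iii) *$\hat F(0)-F(0)=b\sqrt{V_n/k}\,(W_n+o_P(1))$, and $\hat\Gamma=(V_nb^2/k)(1+o_P(1))$.*

(iv) *$\frac bk\int|g_n|\,|\mathcal E-Y/S|\,dx=o_P(k^{-1/2})$.*

*Proof.* (i) We have $bY/(kS)=(Y/y)\,\bar G(x)/\bar G(0)$ and $\mathbb E|Y/y-1|\le\min(2,y^{-1/2})$. The same holds for $Y^\circ$, $S^\circ$ and $y^\circ=\mathbb EY^\circ$. For almost every $x$ with $w(x)>0$,

$$
y(x)\ge y^\circ(x)=k\,\frac{S^\circ(x)}b\,\frac{\bar G(x)}{\bar G(0)}\to\infty .
$$

Dominated convergence gives both limits in $L^1$.

(ii) On $x\le0$ the process $Y/y$ is a martingale with mean one. By Doob's inequality,

$$
\mathbb E\sup_{x\le0}(Y/y-1)^2\le4/y(0)\to0. \tag{A.2}
$$

So the predictable variation of $W_n$ tends to $1$, and its jumps are at most $1/(\epsilon_ny(0))\to0$. By (i), the predictable covariation of $\Delta_n$ tends to $\Sigma$, and $k^{-2}\int|v|^4Y\,d\Lambda=O_P(1/k)$, which implies the Lindeberg condition. The two integrals run over disjoint intervals, so Rebolledo's theorem gives the joint limit. Finally, $\int_{-\infty}^0dN/y^2$ is a sum of independent terms. Its mean is $\epsilon_n^2$, and its variance is at most $\int_{-\infty}^0d\Lambda/y^3\le\epsilon_n^2/y(0)^2=o(\epsilon_n^4)$.

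(iii) There are no tied events. On the event $Y(0)\ge2$, whose probability tends to one,

$$
0\le-\log\hat S(0)-\int_{-\infty}^0\frac{dN}Y\le\int_{-\infty}^0\frac{dN}{Y^2}=\epsilon_n^2(1+o_P(1)),
$$

by (ii) and (A.2). On the same event, $\int_{-\infty}^0dN/Y-\Lambda(0)=\int_{-\infty}^0dM/Y$. By (A.2) and Lenglart's inequality this equals $\epsilon_n(W_n+o_P(1))$. Therefore

$$
\hat S(0)/S(0)=1-\epsilon_n(W_n+o_P(1)), \tag{A.3}
$$

and both claims follow.

(iv) Let $\hat S_+(x)=\prod_{0<t\le x}(1-\Delta N(t)/Y(t))$ and $S_+=S/S(0)$. For large $n$ we have $S_+\ge1/2$ and $\int d\Lambda\le b/q\le1$. Duhamel's identity [2, Section IV.3] gives $\hat S_+/S_+=1+\tilde M$ wherever $Y>0$, with

$$
\tilde M(x)=-\int_0^x\frac{\hat S_+(t-)}{S_+(t)}\,\frac{\mathbf 1\{Y(t)>0\}}{Y(t)}\,dM(t).
$$

The binomial bound $\mathbb E[\mathbf 1\{Y>0\}/Y]\le2/y$ yields $\mathbb E\tilde M(x-)^2\le8/y(x)$. Since $\mathbb EY^2\le y+y^2$, the Cauchy–Schwarz inequality gives

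$$
\mathbb E\{Y(x)|\tilde M(x-)|\}\le\sqrt{8(1+y(x))}\le4\sqrt{y(0)} .
$$

Moreover $\inf_x\hat S_+(x)\ge1-\int dN/Y$, and the last integral has mean at most $b/q\to0$. Together with (A.3), this shows that, uniformly in $x>0$,

$$
\Big|\mathcal E-\frac YS\Big|=\frac{Y(x)}{\hat S(x-)}\Big|1-\frac{\hat S(x-)}{S(x)}\Big|\le O_P(1)\,\frac{Y(x)}{S(0)}\big(\epsilon_n+|\tilde M(x-)|\big).
$$

Multiply by $(b/k)|g_n|$ and integrate. As $b/(kS(0))=1/y(0)$, the result is $O_P(\epsilon_n+y(0)^{-1/2})$, which is $o_P(k^{-1/2})$ by (A.1). ∎

**Unknown cure rate.** For fixed $h$,

$$
\ell(\theta_n+h/\sqrt k)-\ell(\theta_n)=h^\top\Xi_n-\int\Big(e^{h^\top v/\sqrt k}-1-\frac{h^\top v}{\sqrt k}\Big)f_{\theta_n}\mathcal E\,dx,
$$

where $\Xi_n=k^{-1/2}\int v\,(dN-f_{\theta_n}\mathcal E\,dx)$. By Lemma 6(i) and (iv), the last integral tends to $h^\top\Sigma h/2$, and

$$
\Xi_n=\Delta_n+\frac1k\int vr_nf_{\theta_n}\frac YS\,dx+\frac1{\sqrt k}\int vf_{\theta_n}\Big(\frac YS-\mathcal E\Big)dx=\Delta_n+\int vr\,d\mu+o_P(1).
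$$

If concave random functions equal $h^\top\Xi_n-h^\top\Sigma h/2+o_P(1)$ for each $h$, with $\Xi_n$ tight and $\Sigma$ positive definite, then their maximizers equal $\Sigma^{-1}\Xi_n+o_P(1)$ [13]. Hence

$$
\hat h:=\sqrt k(\hat\theta-\theta_n)=\Sigma^{-1}\Xi_n+o_P(1).
$$

The limit has covariance $\Sigma^{-1}$, and its mean minimizes $Q_U(r-h^\top v)$. Since $\sigma_U^2=(\Sigma^{-1})_{11}$, the case $*=U$ follows.

**Known cure rate.** Expanding $f_{\hat\theta}$ around $\theta_n$, and using Lemma 6 and $b=\int f_{\theta_n}(1+k^{-1/2}r_n)\,dx$, we obtain

$$
\hat J/k\xrightarrow{P}\Sigma,\qquad\hat c/b\xrightarrow{P}c,\qquad\sqrt k(\hat b-b)/b=c^\top\hat h-Pr(0)+o_P(1).
$$

With Lemma 6(iii), it follows that $\sqrt k(\hat\alpha_K-\alpha_n)$ is, up to $o_P(1)$, coordinate $1$ of

$$
\hat h-\frac{\Sigma^{-1}c}{V_n+c^\top\Sigma^{-1}c}\Big\{\sqrt{V_n}\,W_n+c^\top\hat h-Pr(0)\Big\}.
$$

If $V=\infty$, the second term vanishes in the limit, and $Q_K=Q_U$. If $V<\infty$, put $\Sigma_K=\Sigma+cc^\top/V$, which is the matrix of $Q_K$. By the Sherman–Morrison formula, the last display equals

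$$
\Sigma_K^{-1}\Big\{\Delta_n-\frac{cW_n}{\sqrt V}+\int vr\,d\mu+\frac{c\,Pr(0)}V\Big\}+o_P(1).
$$

Its limit has covariance $\Sigma_K^{-1}$, and its mean minimizes $Q_K(r-h^\top v)$.

**Known labels.** We have

$$
\frac1{\lambda_\vartheta(x)}=\int\exp\Big\{-\theta_1t+\sum_{j=1}^m\theta_{j+1}e^{-\rho_jx}(e^{-\rho_jt}-1)\Big\}dt .
$$

Hence $\log\lambda_\vartheta(x)$ and its derivatives in $\vartheta$ up to order three are bounded, uniformly in $x>0$ and in $\vartheta$ near $\vartheta_\infty=(\alpha,0,\dots,0)$. At $\vartheta_\infty$ we have $\lambda_\vartheta=\alpha$, and $\psi:=\psi_{\vartheta_\infty}$ consists of the last $m+1$ coordinates of (3.1). By Lemma 6(i), $\int Y^\circ dx=O_P(k)$, and both $J^\circ(\vartheta_n)/k$ and $J^\circ(\hat\vartheta)/k$ tend to $\Sigma_L=\int\psi\psi^\top d\mu$.

By (H2),

$$
\frac{\sqrt k}b\,(f-\lambda_{\vartheta_n}S^\circ)(x)=\frac1b\Big\{f_{\theta_n}(x)r_n(x)-\lambda_{\vartheta_n}(x)\int_x^\infty f_{\theta_n}r_n\Big\},
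$$

which is admissible with limit $\alpha e^{-\alpha x}(r-Pr)(x)$. Thus, for uniformly bounded deterministic functions $\chi_n\to\chi$,

$$
\frac1{\sqrt k}\int\chi_n\,(dN-\lambda_{\vartheta_n}Y^\circ dx)=\frac1{\sqrt k}\int\chi_n\,dM^\circ+\int\chi\,(r-Pr)\,d\mu+o_P(1). \tag{A.4}
$$

By Lemma 6(i) and Rebolledo's theorem, the martingale term tends to $\mathcal N(0,\int\chi\chi^\top d\mu)$.

Applying (A.4) to the entries of $\nabla\psi_{\vartheta_n}$ gives $\nabla\Psi(\vartheta_n)=-J^\circ(\vartheta_n)+O_P(\sqrt k)$. The second derivatives of $\Psi$ are $O_P(k)$ uniformly near $\vartheta_\infty$, since also $\mathbb E\int dN\le k$. As $\hat\vartheta-\vartheta_n=O_P(k^{-1/2})$, Taylor's formula yields

$$
\sqrt k\,\{\hat\vartheta+J^\circ(\hat\vartheta)^{-1}\Psi(\hat\vartheta)-\vartheta_n\}=\Sigma_L^{-1}k^{-1/2}\Psi(\vartheta_n)+o_P(1).
$$

By (A.4) with $\chi_n=\psi_{\vartheta_n}$, the limit has covariance $\Sigma_L^{-1}$, and its mean minimizes $Q_L(r-h^\top v)$. ∎

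## Appendix B: Proof of Theorem 2

If a continuous cumulative hazard $d\Lambda$ is replaced by $e^\xi d\Lambda$ and $G$ is kept, the log-likelihood ratio of the censored sample is

$$
\int_{-\infty}^\infty\xi\,dN-\int_{-\infty}^\infty(e^\xi-1)Y\,d\Lambda. \tag{B.1}
$$

For $x>0$ put $f^h=fe^{h^\top v/\sqrt k}$ and $b_h=\int f^h\,dx$. By dominated convergence,

$$
\int|f^h-f|\,dx=O(b/\sqrt k),\qquad b_h-b=\frac b{\sqrt k}\,(c^\top h+o(1)). \tag{B.2}
$$

For each fixed $h$, the laws below are well defined for large $n$.

**Experiment U.** Keep $F$ below the threshold and use the density $f^h$ above it. The cure rate becomes $q-(b_h-b)$, which is positive by (H1). By (B.2), the new survival function $S_h$ satisfies

$$
\sup_{x>0}|\log(S_h/S)|=O\big(b/(q\sqrt k)\big)=o(k^{-1/2}). \tag{B.3}
$$

So $\xi=h^\top v/\sqrt k+o(k^{-1/2})$, uniformly on $(0,\infty)$. Since $\int y\,d\Lambda\le k$, the remainder contributes $o_P(1)$ to $\int\xi\,dM$. By Lemma 6(i), the part of (B.1) over $(0,\infty)$ is

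$$
\int\xi\,dM-\int(e^\xi-1-\xi)Y\,d\Lambda=h^\top\Delta_n-\tfrac12h^\top\Sigma h+o_P(1). \tag{B.4}
$$

The experiment is therefore locally asymptotically normal with information $\Sigma$.

**Experiment K.** The change in tail mass must now be compensated below the threshold. There, multiply $d\Lambda$ by $1+\zeta_n/y$, where

$$
\zeta_n\epsilon_n^2=\log\frac{q+b}{q+b_h}.
$$

Then $S_h(0)=S(0)e^{-\zeta_n\epsilon_n^2}=q+b_h$, so using $f^h$ above the threshold leaves the cure rate exactly equal to $q$. By (B.2) and (A.1),

$$
\zeta_n\epsilon_n=-\frac{c^\top h+o(1)}{\sqrt{V_n}},\qquad\sup_{x\le0}\frac{|\zeta_n|}{y(x)}\le\frac{|\zeta_n\epsilon_n|}{\epsilon_ny(0)}\to0 .
$$

In particular the multiplier is positive. By Lemma 6(ii), the part of (B.1) over $(-\infty,0]$ is

$$
\zeta_n\int_{-\infty}^0\frac{dM}y-\frac{1+o(1)}2\,\zeta_n^2\int_{-\infty}^0\frac{dN}{y^2}=-\frac{c^\top h}{\sqrt V}\,W_n-\frac{(c^\top h)^2}{2V}+o_P(1).
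$$

Above the threshold $S_h(x)=q+\int_x^\infty f^h$, so (B.3) and (B.4) still hold. The experiment is locally asymptotically normal with information $\Sigma+cc^\top/V$, where $1/\infty=0$.

**Experiment L.** Keep $F$ below the threshold and use $f^hb/b_h$ above it. This law does not depend on $h_0$. The distribution of the labels is unchanged, and so is the susceptible hazard below the threshold. Above it, the susceptible hazard is multiplied by $e^{\xi^\circ}$, where

$$
\xi^\circ(x)=-\log\int\frac{f(x+t)}{S^\circ(x)}\exp\Big\{\frac{h^\top(v(x+t)-v(x))}{\sqrt k}\Big\}dt .
$$

Because $r_n$ is bounded, the probability density $f(x+t)/S^\circ(x)$ is $O(e^{-\alpha t/2})$ uniformly in $x$, and it tends to $\alpha e^{-\alpha t}$. Also $|v(x+t)-v(x)|\le\mathrm{const}\cdot(1+t)$. Hence $\sqrt k\,\xi^\circ$ is uniformly bounded and tends to $h^\top(v-Pv)$. Applying (B.1) to the susceptible subjects and using Lemma 6(i), the log-likelihood ratio is

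$$
\int\xi^\circ\,dM^\circ-\tfrac12Q_L(h^\top v)+o_P(1)=\frac{h^\top}{\sqrt k}\int(v-Pv)\,dM^\circ-\tfrac12Q_L(h^\top v)+o_P(1).
$$

This is local asymptotic normality in $(h_1,\dots,h_{m+1})$, with information $\Sigma_L$.

**Completion of the proof.** In each construction, (H2) holds with $\theta_n+h/\sqrt k$, up to a change of intercept in experiment L. The relative remainder $k^{-1/2}r_n$ is unchanged, and $b_h/b\to1$. On $x\le0$, the ratios $S_h/S$ and $dF_{n,h}/dF$ tend uniformly to $1$. This proves part 1.

The Hájek–Le Cam theorem [19, Theorem 3.11.5] states that, in a locally asymptotically normal sequence with information $\mathcal I$, the local minimax risk for $h_1$ is at least the risk of a centred normal error with variance $\max\{h_1^2:h^\top\mathcal Ih\le1\}$. This is part 2. Part 3 follows by applying Theorem 1 under each $F_{n,h}$. ∎

## Appendix C: Proof of Theorem 3

**The limits $w$ and $V$.** Let $z_n=b/p$, which tends to $0$. Since $S^\circ(x)/b\to e^{-\alpha x}$, the uniform convergence theorem for regularly varying functions gives

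$$
\frac{\bar G(x)}{\bar G(0)}=\frac{R(z_nS^\circ(x)/b)}{R(z_n)}\to e^{-\beta x}.
$$

Thus $\mu(dx)=\alpha e^{-\nu x}dx$. The substitution $\bar F_0=z_nt$ gives

$$
V_n=\int_1^{1/z_n}\Big(\frac{q+b}{q+bt}\Big)^2\frac{R(z_n)}{R(z_nt)}\,dt .
$$

The first factor is at most $1$ and tends to $1$. By Fatou's lemma, $\liminf V_n\ge\int_1^\infty t^{-\beta/\alpha}dt$. If $\beta>\alpha$, Karamata's theorem gives the matching upper bound. Hence

$$
1/V=\max(\beta-\alpha,0)/\alpha. \tag{C.1}
$$

**An identity linking the three forms.** Let $g$ be measurable with $|g(x)|\le\mathrm{const}\cdot e^{\alpha x/4}$, and put $\omega=Pg$. Then $\omega$ is locally absolutely continuous, and almost everywhere

$$
g=\omega-\omega'/\alpha,\qquad g-Pg=-\omega'/\alpha .
$$

Expanding the square and integrating the cross term by parts, we find

$$
I_\kappa:=\int(\kappa\omega-\omega')^2e^{-\nu x}dx=\int\omega'^2e^{-\nu x}dx-\kappa(\nu-\kappa)\int\omega^2e^{-\nu x}dx+\kappa\,\omega(0)^2 .
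$$

Only the boundary term changes when $\kappa$ is replaced by $\nu-\kappa$. This is the reflection familiar from spectral factorization. Consequently

$$
I_\beta=I_\alpha+(\beta-\alpha)\,\omega(0)^2,\qquad I_\nu=I_0+\nu\,\omega(0)^2 .
$$

Now $Q_U(g)=I_\alpha/\alpha$ and $Q_L(g)=I_0/\alpha$. If $\beta>\alpha$, then by (C.1) the information gained from the known cure rate is exactly the first boundary term, divided by $\alpha$. If $\beta\le\alpha$, nothing is gained. In both cases $Q_K(g)=I_{\kappa_K}/\alpha$. Adding a constant to $g$ shifts $\omega(0)$ by that constant and leaves $I_0$ unchanged, so $I_0$ is the minimum of $I_\nu$ over such shifts.

Define $A_\kappa g=\omega-\omega'/\kappa$, so that $Q_U(A_\kappa g)=\alpha I_\kappa/\kappa^2$. We have shown that

$$
Q_K(g)=\Big(\frac{\kappa_K}\alpha\Big)^2Q_U(A_{\kappa_K}g),\qquad
Q_L(g)=\Big(\frac{\kappa_L}\alpha\Big)^2\min_{a\in\mathbb R}Q_U(A_{\kappa_L}g+a). \tag{C.2}
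$$

**The ratios.** Direct calculation gives

$$
A_\kappa1=1,\qquad A_\kappa(-x)=-x-\frac1\alpha+\frac1\kappa,\qquad A_\kappa e^{-\rho x}=\frac{1+\rho/\kappa}{1+\rho/\alpha}\,e^{-\rho x}.
$$

So $A_\kappa$ maps the span of the coordinates of $v$ bijectively onto itself and preserves the coefficient $h_1$ of $-x$. Adding a constant does not affect $h_1$ either. By (C.2), therefore,

$$
\sigma_*=(\alpha/\kappa_*)\,\sigma_U,\qquad\text{so that}\qquad\sigma_L^2/\sigma_*^2=(\kappa_*/\nu)^2 .
$$

These are the two stated efficiencies. Likewise, (C.2) shows that the bias $B_*$ produced by $r$ equals the bias $B_U$ produced by $A_{\kappa_*}r$. For $r=De^{-\rho x}$ it is therefore proportional to $1+\rho/\kappa_*$.

**The labelled bound.** Put $\rho_0=0$, and let $\mathbf H$ be the Cauchy matrix with entries $1/(\nu+\rho_i+\rho_j)$, $0\le i,j\le m$. It is the Gram matrix of the functions $e^{-\rho_jx}$ in $L^2(e^{-\nu x}dx)$. By (3.1), $h^\top(v-Pv)$ ranges over their span and has constant term $h_1/\alpha$. Hence

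$$
\sigma_L^2=\alpha(\mathbf H^{-1})_{00},\qquad B_L=\frac{\alpha D\rho}{\alpha+\rho}\,\phi(\rho),\qquad\text{where}\quad\phi(\rho)=\sum_{j=0}^m\frac{(\mathbf H^{-1})_{0j}}{\nu+\rho+\rho_j}.
$$

Over its common denominator, the rational function $\phi$ has a numerator of degree at most $m$. It equals $1$ at $0$ and vanishes at $\rho_1,\dots,\rho_m$. This forces

$$
\phi(\rho)=\frac\nu{\nu+\rho}\prod_{j=1}^m\frac{(\rho_j-\rho)(\nu+\rho_j)}{\rho_j(\nu+\rho+\rho_j)} .
$$

In particular $B_L\ne0$. The residue of $\phi$ at $-\nu$ is $(\mathbf H^{-1})_{00}=\nu\prod_j(1+\nu/\rho_j)^2$. Since $\alpha\nu=\alpha^2/\pi$, this gives the stated value of $\sigma_L^2$. ∎
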